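\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\barH}{\overline{\mathcal H}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Multiclass Sample Compression Costs $2\log_2 m$ Examples\\ at DS Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample compression scheme recovers the labels of $m$ examples from a few retained examples and some side information. For multiclass hypothesis classes of DS dimension $d$, the worst-case compression size is known to have order $d\log m$. We determine its asymptotic value at DS dimension one: it is $(2+o(1))\log_2 m$. The lower bound extends to $(2d-o(1))\log_2 m$ for every $d$. We also show that logarithmically many examples remain necessary when the side information may be as long as any function of $m$, and the reconstructor may output lists as long as any function of $m$. In this relaxed model, the optimal number of examples is exactly a domination number of hypergraph tournaments, for every $d$ and $m$. We prove that this number is $(d+o(1))\log_2 m$ for fixed $d$, which answers a question of Caro and Hansberg.
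\end{abstract}

\section{Introduction}
\label{sec:intro}

How much of a labeled dataset must be stored in order to recover all of its labels? Littlestone and Warmuth \cite{LW86} formalized this question through \emph{sample compression schemes}. A compressor sees $m$ examples labeled by a hypothesis from a known class. It passes a few of them, along with a bit string, to a reconstructor, whose output must be correct on all $m$ examples. The \emph{size} $k(m)$ of the scheme bounds both the number of retained examples and the number of bits.

For binary classes, the size need not grow with $m$. Moran and Yehudayoff \cite{MY16} achieved size $2^{O(d)}$ at VC dimension $d$, and Cai et al.\ \cite{CGJ26} recently achieved $O(d^2\log^2 d)$. For multiclass classes, learnability is characterized by the DS dimension \cite{DS14,BCD22}, and every learnable class compresses to size roughly $\log m$ \cite{DMY16}. Here the growth with $m$ is unavoidable. Building on the partial concept classes of \cite{AHHM22}, Pabbaraju \cite{Pab24} found a class of DS dimension one that requires size $(\log m)^{1-o(1)}$. He later removed the $o(1)$ by optimally refuting the Alon--Saks--Seymour conjecture \cite{Pab26a}, and showed that the worst-case size at DS dimension $d$ is $\Theta(d\log m)$ \cite[Theorem 2]{Pab26b}.

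The order of growth is thus settled, but two questions remain. First, what is the optimal size itself? The known upper and lower bounds come from unrelated arguments, and each loses a constant factor. Second, is it really \emph{examples} that are needed? The known lower bounds count messages, and so they cannot tell examples from bits. For instance, the hard samples of length $m$ in \cite{Pab24} carry binary labels on a fixed set of $m$ points. They can be reconstructed from $m$ bits and no examples at all.

Our main result answers the first question in the setting of \cite{Pab24}. All logarithms are to base two.

\begin{theorem}[Sharp compression size]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(1)] For every $d\ge1$ there is a class $\barH_d$ of DS dimension $d$, with a countable domain and labels in $\{0,1,2,\dots\}$, for which every sample compression scheme has size
\[
k(m)\ge 2d\log m-6d\log\log m-O_d(1).
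\]
\item[(2)] Every class of DS dimension at most one, over any label space, has a sample compression scheme of size $k(m)\le(2+o(1))\log m$. The $o(1)$ term does not depend on the class.
\end{enumerate}
In particular, the worst-case compression size at DS dimension one is $(2+o(1))\log m$.
\end{theorem}

For the second question, we allow side information of any length that depends only on $m$. We also let the reconstructor output a \emph{list} of labels, which need only contain the right one. List compression was introduced in \cite{BCD22}. Hanneke, Moran and Waknine \cite{HMW24} showed that for each fixed list size, some learnable class has no list compression scheme of bounded size. We determine the optimal number of examples exactly. It is the largest domination number $\gamma_d(m)$ of a $(d+1)$-uniform tournament on $m$ vertices (Definition~\ref{def:tournament}).

\begin{theorem}[Bits and lists cannot replace examples]
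\label{thm:list}
Let $d\ge1$.
\begin{enumerate}
\item[(1)] For every $m$, any list compression scheme for $\barH_d$ whose side information and list size are bounded on samples of length $m$, by any finite numbers, retains at least $\gamma_d(m)$ examples from some such sample.
\item[(2)] Every class of DS dimension at most $d$ has a list compression scheme that retains at most $\gamma_d(m)$ examples, uses no side information, and has list size at most $\max\{1,\binom{\gamma_d(m)}{d}\}$.
\item[(3)] $\gamma_d(m)=(d+o(1))\log m$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

An ordinary scheme is a list scheme with lists of size one. So even with $2^{2^m}$ free bits, an ordinary scheme for $\barH_d$ must retain $(d-o(1))\log m$ examples. Both of our lower bounds are elementary and make no use of the Alon--Saks--Seymour problem. We prove them in Section~\ref{sec:lb}, and the upper bounds in Section~\ref{sec:ub}. Theorem~\ref{thm:list}(3) is purely combinatorial and is proved in Appendix~\ref{sec:domination}.

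\section{Preliminaries and Background}
\label{sec:prelim}

We write $\X$ for the domain and $\Y$ for the label space. An \emph{example} is an element of $\X\times\Y$, and a \emph{sample} is a finite sequence of examples. For a finite set $I$, the set of distributions on $I$ is $\Delta(I)$.

\subsection{Partial Concept Classes and the DS Dimension}

A \emph{partial concept} \cite{AHHM22} is a function from a subset of $\X$, its \emph{support}, to $\Y$. It is \emph{total} if its support is $\X$. As in \cite{Pab24}, total classes carry a bar. A sample is \emph{realizable} by a class if one concept of the class is defined and correct on all of it.

\begin{definition}[DS dimension \cite{DS14}]
Let $E\subseteq\X$ be finite and $x\in E$. Two patterns in $\Y^E$ are \emph{$x$-neighbors} if they differ at $x$ and nowhere else. A class \emph{DS-shatters} $E$ if there is a finite nonempty set of realizable patterns in $\Y^E$ in which every pattern has an $x$-neighbor for every $x\in E$. The DS dimension is the largest size of a DS-shattered set.
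\end{definition}

If only the labels $0$ and $1$ occur, DS-shattering means that all binary patterns are realizable.

\subsection{Sample Compression Schemes}

We use the model of \cite{AHHM22,Pab24}, but keep separate accounts of examples and bits.

\begin{definition}[Sample compression]
\label{def:compression}
A compressor $\kappa$ maps each realizable sample $S$ to a pair $(S',B)$, where $S'$ is a sequence of examples that occur in $S$ and $B$ is a bit string. A reconstructor $\rho$ maps each pair of a sample and a bit string to a function $\X\to\Y$. They form a \emph{sample compression scheme} if $\rho(\kappa(S))(x)=y$ for all realizable $S$ and all $(x,y)$ in $S$. In a \emph{list compression scheme}, $\rho(\kappa(S))(x)$ is instead a finite set of labels that must contain $y$.

Over realizable samples of length $m$, let $r(m)$, $b(m)$ and $L(m)$ be the suprema of $|S'|$, of $|B|$ and of the list sizes. The \emph{size} of the scheme is $k(m)=\max\{r(m),b(m)\}$.
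\end{definition}

\subsection{Domination in Uniform Tournaments}

\begin{definition}[Domination]
\label{def:tournament}
A \emph{$(d+1)$-uniform tournament} $T$ on a finite set $V$ selects a \emph{head} $T(E)\in E$ from every $(d+1)$-subset $E$ of $V$. A set $K$ \emph{dominates} $v$, written $K\vdash v$, if $v\in K$ or if $v$ is the head of some $E$ with $E\setminus\{v\}\subseteq K$. The \emph{domination number} of $T$ is the least size of a set that dominates every vertex. Its maximum over all $T$ on $m$ vertices is $\gamma_d(m)$.
\end{definition}

The function $\gamma_d$ is nondecreasing, because a new vertex that is the head of every set containing it does not help to dominate the old vertices. The case $d=1$ is that of ordinary tournaments, where Erd\H{o}s \cite{Erd63} proved
\begin{equation}
\label{eq:erdos}
\log m-2\log\log m-O(1)\le\gamma_1(m)\le\log(m+1).
\end{equation}
Caro and Hansberg \cite{CH19} showed that $\Omega_d((\log m)^{1/d})\le\gamma_d(m)\le(d+1)\ln m+O_d(1)$. They asked for the correct order, and specifically whether $\gamma_2(m)=\Theta(\sqrt{\log m})$. Theorem~\ref{thm:list}(3) shows that it is not.

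\subsection{A Fixed-Point Lemma}

Compression schemes are often obtained by sampling from a minimax strategy \cite{MY16}. We will need a variant in which the permitted strategies depend on the strategy being played. We derive it from Kakutani's theorem \cite{Kak41}: a set-valued map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{lemma}
\label{lem:fixed}
Let $I,J$ be finite sets, and extend $F:J\times I\to\mathbb R$ bilinearly to distributions. Let $\cR$ be a set-valued map from $\Delta(I)$ to $\Delta(J)$ with closed graph and nonempty convex values. Let $g_a:\Delta(I)\to\mathbb R$, $a\in I$, be continuous functions, at least one of which is everywhere positive. Then there are $\mu\in\Delta(I)$ and $\nu\in\cR(\mu)$ such that
\begin{enumerate}
\item[(i)] $g_a(\mu)\ge0$ for every $a$ in the support of $\mu$;
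\item[(ii)] $F(\nu,a)\le F(\nu,\mu)$ for every $a$ with $g_a(\mu)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A(\mu,\nu)$ be the set of $a$ such that $g_a(\mu)\ge0$ and, for every $a'\in I$, either $g_{a'}(\mu)\le0$ or $F(\nu,a')\le F(\nu,a)$. It is nonempty, since it contains a maximizer of $F(\nu,a)$ subject to $g_a(\mu)\ge0$. For each $a$, the set of $(\mu,\nu)$ with $a\in A(\mu,\nu)$ is closed. Hence $(\mu,\nu)\mapsto\Delta(A(\mu,\nu))\times\cR(\mu)$ has a closed graph, and so it has a fixed point. There $\mu$ is supported on $A(\mu,\nu)$. This gives (i), and averaging over $\mu$ gives (ii).
\end{proof}

\section{Lower Bounds via Secret Sharing}
\label{sec:lb}

Our hard samples have the form $((x_1,y_1),\dots,(x_m,y_m))$, where the point $x_u$ consists of its index $u$ and some shares of secrets. Any $d+1$ of the points together reveal a constraint on their own labels, and this bounds the DS dimension. The reconstructor, however, sees only the retained examples and one query point. The constraints involving any other point stay hidden from it. Secret sharing has been used for other separations in learning, for example in \cite{BBT22,JAD25}.

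Both proofs remove the compressor by a union bound. Given bounds $r$ and $b$, a \emph{plan} is a sequence of at most $r$ indices from $[m]$ together with a string of at most $b$ bits. There are at most $(m+1)^r2^{b+1}$ plans, however large the domain is. A plan \emph{succeeds} on a sample if $\rho$, given the indexed examples and the string, is correct on the whole sample. For list schemes we also require the lists at the sample points to respect the bound on the list size. If a scheme obeys these bounds, then on every realizable sample of length $m$ some plan succeeds.

\subsection{Sharing the Labels}

Fix a $(d+1)$-uniform tournament $T$ on $[m]$ with domination number $\gamma_d(m)$, and let $q\ge2$. A \emph{configuration} consists of labels $y\in\mathbb Z_q^m$ and shares $s_{E,u}\in\mathbb Z_q$, one for each $(d+1)$-set $E$ and each $u\in E\setminus\{T(E)\}$, such that
\[
\sum_{u\in E\setminus\{T(E)\}}s_{E,u}=y_{T(E)}\qquad\text{for every }E.
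\]
It defines points $x_u=(u,(s_{E,u})_E)$, and a partial concept with support $\{x_1,\dots,x_m\}$ that maps $x_u$ to $y_u$. Let $\cA_{m,q}$ be the class of these concepts. For $d=1$, each point simply records the labels of the vertices that it beats.

\begin{lemma}
\label{lem:A}
Each $\cA_{m,q}$ has DS dimension at most $d$. Suppose that there are finite $r,b,L$ such that, for every $q$, the class $\cA_{m,q}$ has a list compression scheme with $r(m)\le r$, $b(m)\le b$ and $L(m)\le L$. Then $r\ge\gamma_d(m)$.
\end{lemma}
\begin{proof}
A DS-shattered set of $d+1$ points lies in the support of one concept, so its indices form a $(d+1)$-set $E$. These points contain all the shares $s_{E,u}$. All concepts defined on them therefore agree at the point with index $T(E)$, and there are no neighbors in that direction. This proves the dimension bound.

Suppose that $r<\gamma_d(m)$, and draw a uniformly random configuration. Fix a plan and let $K$ be its set of indices. Some vertex $v$ is not dominated by $K$. Thus $v\notin K$, and every $E$ with head $v$ contains a vertex $u_E\notin K\cup\{v\}$. For $c\in\mathbb Z_q$, add $c$ to $y_v$ and to each of the shares $s_{E,u_E}$. This is a bijection of configurations that changes neither $x_v$ nor $(x_u,y_u)_{u\in K}$. So $y_v$ is uniform given these data, which determine the list at $x_v$. The plan therefore succeeds with probability at most $L/q$. If $q>(m+1)^r2^{b+1}L$, there is a configuration on which no plan succeeds, a contradiction.
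\end{proof}

\subsection{Sharing Forbidden Patterns}

To gain a factor of two, we let the constraints mislead the reconstructor as well as inform it. A plan will now err at each point with only a small probability, so we need the errors at different points to be nearly independent. For this we share secrets through inner products, as in leakage-resilient storage \cite{DDV10}. The property we need is a form of Lindsey's lemma (see \cite{CG88}).

For $N\ge2$ let $V_N=\F_4^N\setminus\{0\}$. For $c\in\F_4$, let $Q_c$ be the uniform distribution on the pairs $(s,t)\in V_N^2$ with $\langle s,t\rangle=\sum_i s_it_i=c$.

\begin{lemma}
\label{lem:ip}
Both marginals of $Q_c$ are uniform on $V_N$. For all $A,A'\subseteq V_N$,
\[
\bigl|Q_c(A\times A')-|A||A'|/|V_N|^2\bigr|=O(2^{-N}).
\]
\end{lemma}
\begin{proof}
The number of $t\in V_N$ with $\langle s,t\rangle=c$ is the same for all $s\ne0$, which gives the first claim. For a nontrivial additive character $\psi$ of $\F_4$, the matrix $(\psi(\langle s,t\rangle))_{s,t\in\F_4^N}$ has orthogonal rows of norm $2^N$. The sum of its entries over $A\times A'$ thus has absolute value at most $2^N\sqrt{|A||A'|}\le8^N$. By Fourier inversion, the number of pairs in $A\times A'$ with inner product $c$ is within $8^N$ of $|A||A'|/4$. Divide by the same estimate for $V_N\times V_N$, and use $|V_N|^2=\Theta(16^N)$.
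\end{proof}

For $m\ge d$, partition $[m]$ into $d$ blocks of size at least $\lfloor m/d\rfloor$. Call two distinct indices \emph{linked} if they lie in the same block, and identify the set $\F_4$ with $\{0,1\}^2$. A configuration now consists of labels $y\in\{0,1\}^m$ and a share $s_{uv}\in V_N$ for each ordered linked pair, such that
\[
\langle s_{uv},s_{vu}\rangle\ne(y_u,y_v)\qquad\text{for all linked }u<v.
\]
As before, it defines points $x_u=(u,(s_{uv})_v)$ and the partial concept $x_u\mapsto y_u$. Let $\cB_{m,N}$ be the class of these concepts, on the domain of all tuples $(u,(s_{uv})_v)$.

\begin{lemma}
\label{lem:B}
Each $\cB_{m,N}$ has DS dimension at most $d$. Suppose that $m\ge2$ and that, for every $N$, the class $\cB_{m,N}$ has a sample compression scheme with $r(m)\le r$ and $b(m)\le b$. Then
\begin{equation}
\label{eq:lb}
r\ge 2d\log\frac{m}{(b+\log^2m)\log m}-O_d(1).
\end{equation}
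\end{lemma}
\begin{proof}
Among $d+1$ points in the support of a concept, two have linked indices. The inner product of their shares is a binary pattern that no concept realizes on them. This proves the dimension bound.

For \eqref{eq:lb}, we may assume that $m$ is large in terms of $d$ and that $r\le2d\log m$. Draw a configuration as follows. Choose $y$ uniformly. Independently for all linked $u<v$, choose
\[
e_{uv}=(1,1),\ (0,1),\ (1,0)\quad\text{with probabilities}\quad \tfrac12,\ \tfrac14,\ \tfrac14,
\]
put $c_{uv}=(y_u,y_v)\oplus e_{uv}$, and draw $(s_{uv},s_{vu})$ from $Q_{c_{uv}}$. For $u>v$, let $e_{uv}$ and $c_{uv}$ be $e_{vu}$ and $c_{vu}$ with their coordinates swapped.

Fix a plan with index set $K$. Some block contains at most $r/d$ members of $K$. Let $n$ be the least even integer with $n\ge r/d$. Enlarge $K$ so that it meets this block in a set $K_0$ of exactly $n$ indices, and let $U$ be the rest of the block. Then $|U|\ge m/(2d)$. For $v\in U$, the prediction at $x_v$ is a function of $x_v$ and $Z=(x_u,y_u)_{u\in K}$. Let $G$ be the event that all these predictions are correct.

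\emph{Making the errors independent.} For one pair $\{v,w\}\subseteq U$ at a time, replace $(s_{vw},s_{wv})$ by two independent uniform elements of $V_N$. Among the predictions in $G$, only the one at $x_v$ depends on $s_{vw}$, and only the one at $x_w$ depends on $s_{wv}$. So once $y$, all the patterns $c$ and all the other shares are fixed, $G$ is a product set in $(s_{vw},s_{wv})$. By Lemma~\ref{lem:ip}, all the replacements together change $\Pr[G]$ by $O(m^22^{-N})$. We work in the modified experiment.

The marginals of $Q_c$ do not depend on $c$. Hence $Z$ is independent of $(y_v,(e_{uv})_{u\in K_0})_{v\in U}$. Given $Z$ and these variables, the shares held by the points of $U$ are independent. The share $s_{vu}$, for $u\in K_0$, is uniform subject to its inner product with $s_{uv}$, and the share $s_{vw}$, for $w\in U$, is uniform. It follows that, conditionally on $Z$, the pairs $(x_v,y_v)$ for $v\in U$ are independent, each $y_v$ is uniform, and $x_v$ depends on $y_v$ only through $(c_{uv})_{u\in K_0}$.

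\emph{The error at one point.} Given $Z$ and $y_v$, the $n$ observations $c_{uv}\oplus(y_u,0)$ are independent. Each equals
\[
(1,1-y_v),\ (0,1-y_v),\ (1,y_v)\quad\text{with probabilities}\quad\tfrac12,\ \tfrac14,\ \tfrac14.
\]
A sequence with $n/2$ entries $(1,0)$ and $n/2$ entries $(1,1)$ has probability $8^{-n/2}$ under either value of $y_v$. Every prediction rule therefore errs with probability at least
\[
\frac12\binom{n}{n/2}8^{-n/2}\ge p:=\frac{2^{-n/2}}{2(n+1)}.
\]

\emph{The union bound.} In the original experiment, each plan thus succeeds with probability at most $e^{-pm/(2d)}+O(m^22^{-N})$. Some plan always succeeds, so
\[
1\le(m+1)^r2^{b+1}\bigl(e^{-pm/(2d)}+O(m^22^{-N})\bigr).
\]
Letting $N\to\infty$ gives $pm/(2d)\le r\ln(m+1)+b+1=O_d(b+\log^2m)$. Since $n\le r/d+2=O(\log m)$, this rearranges to \eqref{eq:lb}.
\end{proof}

\subsection{Disambiguation}

Place the classes $\cA_{m,q}$ and $\cB_{m,N}$, for all values of the parameters, on pairwise disjoint domains. Their union $\cH_d$ is a countable partial class on a countable domain. We make it total by the device of \cite{Pab24}: each concept receives a new label of its own, which it takes everywhere outside its support. After renaming the countably many labels as $0,1,2,\dots$, we obtain the class $\barH_d$.

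\begin{lemma}
\label{lem:total}
The class $\barH_d$ has DS dimension $d$.
\end{lemma}
\begin{proof}
Suppose that some set of patterns witnesses the DS-shattering of $d+1\ge2$ points. At each point, each of these patterns agrees with a different one, namely a neighbor in another direction. So no new label occurs in any of the patterns, and $\cH_d$ DS-shatters the same points. These points then lie in the domain of a single $\cA_{m,q}$ or $\cB_{m,N}$, and are DS-shattered by that class. This contradicts Lemma~\ref{lem:A} or Lemma~\ref{lem:B}. On the other hand, $\cA_{d,2}$ has no shares and realizes all binary patterns on $d$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:list}(1)]
A scheme for $\barH_d$ is also a scheme for every $\cA_{m,q}$ and every $\cB_{m,N}$. Lemma~\ref{lem:A} therefore gives Theorem~\ref{thm:list}(1). For Theorem~\ref{thm:main}(1) we may assume $k(m)\le2d\log m$, and the claim is then \eqref{eq:lb} with $r=b=k(m)$.
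\end{proof}

\section{Matching Upper Bounds}
\label{sec:ub}

\subsection{List Compression via Domination}

The list scheme uses the orientation of one-inclusion graphs on $d+1$ points from \cite{BCD22}, whose short proof we include.

\begin{proof}[Proof of Theorem~\ref{thm:list}(2)]
Let $\barH$ have DS dimension at most $d$, and let $E$ be a set of $d+1$ points. We claim that there is a map $\sigma_E:\barH|_E\to E$ that never sends two $x$-neighbors both to $x$. In any finite nonempty subset of $\barH|_E$, some pattern lacks an $x$-neighbor for some $x$. Send it to $x$, delete it, and repeat. This handles every finite subset. Since $E$ is finite and each constraint involves two patterns, the claim follows by compactness. Fix such a map for every $E$.

A sample labeled by $h\in\barH$ defines a tournament $T(E)=\sigma_E(h|_E)$ on its distinct points. The compressor retains the examples on a dominating set $K$ with $|K|\le\gamma_d(m)$. At $x\in K$, the reconstructor lists the retained label. At $x\notin K$ it considers each $d$-subset $D$ of $K$. At most one pattern on $D\cup\{x\}$ extends $h|_D$ and is sent to $x$ by $\sigma_{D\cup\{x\}}$. If there is one, its value at $x$ is listed. Since $K$ is dominating, $h(x)$ is listed at every sample point $x$.
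\end{proof}

\subsection{A Voting Rule for DS Dimension One}

We turn to Theorem~\ref{thm:main}(2). Let $\barH$ have DS dimension at most one. Two examples are \emph{compatible}, written $\sim$, if some hypothesis is correct on both. For distinct points $x,x'$, the bipartite compatibility graph between $\{x\}\times\Y$ and $\{x'\}\times\Y$ is a forest, because the edges of a cycle would witness the DS-shattering of $\{x,x'\}$. Root every tree in every such forest once and for all. Say that an example \emph{points to} itself, and to its parent in each of these forests. Then:
\begin{enumerate}
\item[(F1)] An example points to at most one label at each point. Of any two compatible examples, one points to the other.
\item[(F2)] If $y\ne z$, then at each point at most one label is compatible with both $(x,y)$ and $(x,z)$.
\end{enumerate}

By (F2), a retained example together with a wrong label for it, a \emph{rival}, singles out at most one label at every other point. We treat this as a vote, and analyze the votes with exponential weights as in confidence-rated boosting \cite{SS99}. The difficulty is that the label space is infinite, so rivals cannot be written down in few bits. Building short lists in a separate first stage, as in \cite{BCD22}, would cost a further $\log m$ examples. Instead, the voters will name one another's rivals. Ranks keep this naming well founded, and a small penalty per rank lets us use only boundedly many ranks.

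Fix integers $\ell,s\ge1$, and put $w_j=1-j/\ell$ for $0\le j\le\ell$.

\begin{definition}[Disputes]
A \emph{dispute} on an example $(x,y)$ is a tuple $a=(x,y,z,j,t)$ of one of two kinds.
\begin{itemize}
\item A \emph{proper} dispute has $z\in\Y\setminus\{y\}$ and $j,t\in\{0,\dots,\ell\}$, with $(j,t)\ne(\ell,0)$.
\item The \emph{empty} dispute has $(z,j,t)=(\bot,0,\ell+1)$. Here $(x,\bot)$ is compatible with nothing.
\end{itemize}
The dispute $a$ \emph{supports} the examples that are compatible with both $(x,y)$ and $(x,z)$. It \emph{nominates at rank $0$} the examples to which $(x,y)$ points. If $t=0$, it also \emph{nominates at rank $j+1$} the examples that it supports.
\end{definition}

All nominations have rank at most $\ell$. By (F1) and (F2), a dispute nominates at most one label for each point and each rank.

\paragraph{The rule.} Given disputes $a_1,\dots,a_n$, we predict at a point $x$ as follows. A label $z$ is a \emph{candidate} if two conditions hold. First, $(x,z)$ is compatible with each of the $n$ underlying examples. Second, for some $j$, at least $s$ of the $a_i$ nominate $(x,z)$ at rank $j$. The least such $j$ is the \emph{rank} of $z$. The \emph{score} of $z$ is $w_jN(z)$, where $j$ is its rank and $N(z)$ is the number of $i$ for which $a_i$ supports $(x,z)$. We output a candidate of the highest score, breaking ties toward lower rank and then by a fixed order. If there is no candidate, we output a default label.

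\medskip
A dispute also describes a way in which this rule can fail. A proper dispute says that the true label has rank $t$ and loses to a rival $z$ of rank $j$. The empty dispute says that the true label is not a candidate. We now measure how much a voter $a=(x,y,z,j,t)$ does to prevent the failure $a'=(x',y',z',j',t')$. Put $\alpha=\sqrt2$ and
\[
\chi_{01}=\one[(x,y)\sim(x',z')],\qquad
\chi_{10}=\one[(x,z)\sim(x',y')],\qquad
\chi_{11}=\one[(x,z)\sim(x',z')].
\]
If $a'$ is empty, let $W(a,a')=1$. If $a'$ is proper, let
\[
W(a,a')=\chi_{01}\,\alpha^{\chi_{11}-\theta(a')\chi_{10}},
\qquad\text{where}\quad
\theta(a')=\begin{cases}1/w_{j'}&\text{if }t'=0,\\ w_{t'}&\text{if }t'\ge1.\end{cases}
\]
Say that $a$ \emph{refutes} $a'$ if $a$ nominates $(x',y')$ at some rank less than $t'$. Let $M(a,a')=0$ in this case, and $M(a,a')=W(a,a')$ otherwise. Note that $0\le M\le W\le\alpha$. The next inequality is the source of the constant $2$.

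\begin{lemma}
\label{lem:pair}
If $a$ and $a'$ are disputes on compatible examples, then $M(a,a')+M(a',a)\le\alpha^{1+1/\ell}$.
\end{lemma}
\begin{proof}
We may assume that both terms are positive, so that neither dispute refutes the other. By (F1) and symmetry, we may also assume that $(x',y')$ points to $(x,y)$. Then $a'$ nominates $(x,y)$ at rank $0$, which forces $t=0$. Thus $a$ is proper and $j\le\ell-1$.

Exchanging $a$ and $a'$ exchanges $\chi_{01}$ and $\chi_{10}$, so $W(a',a)>0$ gives $\chi_{10}=1$. Hence $a$ supports $(x',y')$ and nominates it at rank $j+1$. This forces $t'\le j+1\le\ell$. So $a'$ is proper too, and $W(a,a')>0$ gives $\chi_{01}=1$. By (F2), $a$ cannot also support $(x',z')$, and so $\chi_{11}=0$.

Put $w=w_j\in(0,1]$. Then $\theta(a)=1/w$. Moreover $\theta(a')\ge w-1/\ell$, since $\theta(a')\ge1$ if $t'=0$, and $\theta(a')=w_{t'}\ge w_{j+1}$ otherwise. Therefore
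\[
M(a,a')+M(a',a)=\alpha^{-\theta(a')}+\alpha^{-\theta(a)}\le\alpha^{1/\ell}f(w),\qquad f(w):=\alpha^{-w}+\alpha^{-1/w}.
\]
At $w=e^{-\tau}$, the derivative $f'(w)$ has the sign of $\tau-(\ln\alpha)\sinh\tau$. Since $\ln\alpha<1$ and $\sinh\tau/\tau$ increases from $1$ to $\infty$, the function $f$ first decreases and then increases on $(0,1]$. So $f(w)\le\max\{f(0^+),f(1)\}=\max\{1,2/\alpha\}=\alpha$.
\end{proof}

\subsection{Choosing the Voters}

Fix a realizable sample $S$ of length $m$. For every sample point $x$, we define finite label sets $Z_0(x),\dots,Z_\ell(x)$. The set $Z_0(x)$ consists of the labels at $x$ to which some example of $S$ points. The set $Z_{j+1}(x)$ consists of the labels at $x$ that are compatible with both $(u,y)$ and $(u,z)$, for some $(u,y)$ in $S$ and some $z\in Z_j(u)\setminus\{y\}$. These sets are finite by (F1) and (F2).

Let $I$ be the finite set of disputes $(x,y,z,j,t)$ on examples of $S$ that are empty or have $z\in Z_j(x)$. Whenever a member of $I$ nominates a label at rank $j$ at a sample point $x$, that label lies in $Z_j(x)$. For $\mu\in\Delta(I)$, write
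\[
q^\mu_j(x,z)=\Pr_{a\sim\mu}[a\text{ nominates }(x,z)\text{ at rank }j].
\]
Then $\sum_zq_j^\mu(x,z)\le1$ for all $x$ and $j$. Put $\beta=\alpha^{1+1/\ell}/2=2^{-1/2+1/(2\ell)}$.

\begin{lemma}
\label{lem:mu}
For every $\delta\in(0,1)$ there is $\mu\in\Delta(I)$ such that
\begin{enumerate}
\item[(i)] every proper dispute $(x,y,z,j,t)$ in the support of $\mu$ has $q^\mu_j(x,z)\ge\delta$;
\item[(ii)] $\E_{a\sim\mu}M(a,a')\le\beta$ for every $a'=(x,y,z,j,t)\in I$ that is empty or has $q^\mu_j(x,z)>\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:fixed} with $J=I$, $F=M$ and $\cR(\mu)=\{\mu\}$. Take $g_a\equiv1$ for empty $a$, and $g_a(\mu)=q_j^\mu(x,z)-\delta$ for proper $a=(x,y,z,j,t)$. Any two examples of $S$ are compatible, so Lemma~\ref{lem:pair} gives $M(\mu,\mu)\le\beta$.
\end{proof}

Property (ii) will make the vote correct, and property (i) will make the rivals cheap to describe. We now fix the parameters. Given $\eps\in(0,1/2)$, choose $\ell$, then $\xi\in(0,1)$, and then $\eta\in(0,1)$ so that
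\begin{equation}
\label{eq:params}
\beta+2\xi\le2^{-1/2+\eps/2},\qquad \xi^{-(\ell+1)\eta}\le2^{\eps/2}.
\end{equation}
Put $\delta=2^{-2/\eta}$ and $s=\lceil\eta n\rceil$. Draw $a_1,\dots,a_n$ independently from the distribution $\mu$ of Lemma~\ref{lem:mu}.

\begin{lemma}
\label{lem:vote}
For each $(x,y)$ in $S$, the rule errs at $x$ with probability $O_\eps(2^{-(1/2-\eps)n})$.
\end{lemma}
\begin{proof}
Consider first the event that, for some $j$, a label $z$ with $q_j^\mu(x,z)\le\delta$ is nominated at $x$ at rank $j$ at least $s$ times. Its probability is at most
\[
\sum_{j=0}^{\ell}\ \sum_{z:\,q^\mu_j(x,z)\le\delta}\binom ns q_j^\mu(x,z)^s
\le(\ell+1)2^n\delta^{s-1}\le\frac{\ell+1}{\delta}\,2^{-n}.
\]

Suppose that this event does not occur and that the rule errs at $x$. We claim that some dispute $a'$ on $(x,y)$ covered by Lemma~\ref{lem:mu}(ii) satisfies
\begin{equation}
\label{eq:fail}
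\prod_{i=1}^nW(a_i,a')\ge1,\qquad\text{and at most $(\ell+1)s$ of the $a_i$ refute $a'$.}
\end{equation}
The example $(x,y)$ is compatible with all of $S$. So if $y$ is not a candidate, it has fewer than $s$ nominations at every rank, and the empty dispute satisfies \eqref{eq:fail}.

Otherwise $y$ has some rank $t$, and the output $z\ne y$ has some rank $j$, with $w_jN(z)\ge w_tN(y)$. We cannot have $(j,t)=(\ell,0)$, because $w_\ell=0$ and ties favor the lower rank. Hence $a'=(x,y,z,j,t)$ is a proper dispute in $I$, and $q^\mu_j(x,z)>\delta$. The label $y$ has fewer than $s$ nominations at each rank below $t$, which bounds the number of refutations. Since $z$ is a candidate, $\chi_{01}=1$ for every pair $(a_i,a')$. Thus $a_i$ supports $(x,z)$ exactly when $\chi_{11}=1$, and it supports $(x,y)$ exactly when $\chi_{10}=1$. It follows that
\[
\prod_iW(a_i,a')=\alpha^{N(z)-\theta(a')N(y)}.
\]
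If $t=0$, then $N(z)\ge N(y)/w_j$. If $t\ge1$, then $N(z)\ge w_jN(z)\ge w_tN(y)$. In both cases the exponent is nonnegative, which proves the claim.

At most $1+(\ell+1)^2/\delta$ disputes on $(x,y)$ are covered by Lemma~\ref{lem:mu}(ii). Fix one of them, $a'$. The variables $M(a_i,a')+\xi W(a_i,a')$ are independent and nonnegative, and each has mean at most $\beta+2\xi$. When \eqref{eq:fail} holds, their product is at least $\xi^{(\ell+1)s}$. By Markov's inequality and \eqref{eq:params}, the probability of \eqref{eq:fail} is at most
\[
\xi^{-(\ell+1)s}(\beta+2\xi)^n\le\xi^{-(\ell+1)}2^{-(1/2-\eps)n}.
\]
A union bound completes the proof.
\end{proof}

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Take $n=\lceil(\log m+\log\log m)/(1/2-\eps)\rceil$. By Lemma~\ref{lem:vote}, the rule is correct on all of $S$ with probability $1-O_\eps(1/\log m)$.

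Put $R=\lceil(2/\delta)\ln n\rceil+1$, which is at most $n$ for large $m$. A \emph{witness} for a proper $a_i=(x,y,z,j,t)$ is an index $p\le R$ such that $a_p$ nominates $(x,z)$ at rank $j$. Condition on $a_i$ and use Lemma~\ref{lem:mu}(i): there is no witness with probability at most $(1-\delta)^{R-1}\le n^{-2}$. So once $m$ is large in terms of $\eps$, we can fix $a_1,\dots,a_n$ such that the rule is correct on $S$ and every proper $a_i$ has a witness.

The compressor sends the $n$ underlying examples in order. For each $i$ it also describes the ranks $j,t$ of $a_i$ and, if $a_i$ is proper, a witness $p$. This description has $O_\eps(n\log\log n)$ bits. The reconstructor recovers the rivals in increasing order of $j$. If $j=0$, the rival is the label at $x$ to which the $p$th example points. If $j\ge1$, then $a_p$ is a proper dispute whose rival has rank $j-1$ and is already known. The rival of $a_i$ is then the unique label at $x$ that $a_p$ supports. Having recovered $a_1,\dots,a_n$, the reconstructor applies the rule.

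It remains to fit the description into the size bound. If $S$ has at most $n$ distinct examples, we send all of them instead, and signal this with one bit. Otherwise, we append $\lceil\sqrt n\rceil$ distinct examples of $S$ to $S'$ to serve as digits. We then append the description, written in these digits. This adds
\[
\lceil\sqrt n\rceil+O_\eps(n\log\log n/\log n)=o(n)
\]
entries to $S'$. The string $B$ holds only the signal bit and the number $n$. The size is therefore at most $(1+o(1))\log m/(1/2-\eps)$, and all implied constants depend on $\eps$ alone.

Finally, take $\eps=1/i(m)$, where the integer $i(m)\ge3$ tends to infinity slowly enough, and record $i(m)$ in $B$. For the finitely many remaining values of $m$, send the whole sample.
\end{proof}

\section{Discussion}
\label{sec:discussion}

At DS dimension one, confining every label to a short list costs $(1+o(1))\log m$ examples in the worst case, and recovering every label costs twice as much. We close by examining how these results depend on the model, and what remains open.

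\subsection{Dependence on the Model}

Definition~\ref{def:compression} lets $S'$ be a sequence, and the last step of our upper bound used this. The constant $2$ does not depend on that convention. Suppose that the compressor must retain an unordered set. It can put the description into $B$, together with $O(n\log n)$ bits that specify the sequence of $n$ examples within the set. The scheme then retains $(2+o(1))\log m$ examples and uses $O(\log m\log\log m)$ bits. By \eqref{eq:lb}, this number of examples is asymptotically optimal among all schemes with $m^{o(1)}$ bits.

Both lower bounds use a distribution on samples that does not depend on the reconstructor. They therefore hold even if the compressor and reconstructor share random bits and need only succeed with a fixed positive probability on each sample. On the other hand, some bound on the side information is necessary in Theorem~\ref{thm:list}(1). The class $\barH_d$ is countable, so a string of unrestricted length could name the hypothesis.

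\subsection{Higher Dimensions}

For list compression, our bounds match in every dimension. For ordinary compression they match only at $d=1$. When $d\ge2$, the worst-case size lies between our $(2d-o(1))\log m$ and the $O(d\log m)$ of \cite{Pab26b}. Our upper bound relies on the forest structure of pairs of points, which is special to dimension one.

\begin{openproblem}
For fixed $d\ge2$, does every class of DS dimension $d$ have a sample compression scheme of size $(2d+o(1))\log m$?
\end{openproblem}

\appendix
\section{Proof of Theorem~\ref{thm:list}(3)}
\label{sec:domination}

For the lower bound, take $d$ disjoint copies of an ordinary tournament on $\lfloor m/d\rfloor$ vertices with the largest possible domination number. Every $(d+1)$-set contains an arc $u\to v$ inside one copy. Choose such an arc and make $v$ the head of the set. A dominating set of the resulting uniform tournament contains a dominating set of each copy. By \eqref{eq:erdos},
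\[
\gamma_d(m)\ge d\,\gamma_1(\lfloor m/d\rfloor)\ge(d-o(1))\log m.
\]

For the upper bound, fix a $(d+1)$-uniform tournament on a set $V$ of $m$ vertices. We would like every $d$ chosen vertices to halve the undominated set. This cannot be done one step at a time, since in a large random tournament each $d$-set dominates only about a $1/(d+1)$ fraction of the vertices. Instead, we show that a set that fails to dominate a vertex lies in one of a few \emph{containers}. We also find a random $d$-tuple that escapes each container with probability nearly $1/2$.

Fix $\eps>0$ small enough that $\lambda:=1/2+(d+1)\eps/2<1$. Fix $\zeta>0$ with $(d+1)\zeta<(\eps^2/2)^{d+1}$.

\subsection{A Tuple That Escapes Every Sparse Set}

We start with a robust form of a standard greedy argument for digraphs of bounded independence number; compare the fractional domination bound of \cite{HLNT18}. Loops and opposite arcs are allowed. A tuple $(a_0,\dots,a_d)$ is \emph{independent} if there is no arc $a_i\to a_j$ with $i\ne j$.

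\begin{lemma}
\label{lem:greedy}
Let $\mu$ be a distribution on the vertices of a finite digraph. Suppose that the independent tuples have $\mu^{d+1}$-measure less than $(\eps^2/2)^{d+1}$. Then there are at most $d$ vertices whose out-neighborhoods together have measure at least $1-\lambda$.
\end{lemma}
\begin{proof}
Let $U$ be a set with $\mu(U)\ge\eps$. Call $a\in U$ \emph{good for $U$} if
\[
\mu(N^+(a)\cap U)-\mu(N^-(a)\cap U)\ge-\eps.
\]
The left side is at most $1$, and its $\mu$-weighted sum over $U$ is zero. So the measure $g$ of the good vertices satisfies $g\ge\eps(\mu(U)-g)$, which gives $g\ge\eps^2/2$.

Let $U_0$ be the whole vertex set. While $\mu(U_i)\ge\eps$, choose $a_i$ good for $U_i$, and put $U_{i+1}=U_i\setminus(N^+(a_i)\cup N^-(a_i))$. If every run of this process chose at least $d+1$ vertices, the tuples $(a_0,\dots,a_d)$ so produced would be independent and have measure at least $(\eps^2/2)^{d+1}$. Hence some run has $\mu(U_t)<\eps$ for some $t\le d$. In that run,
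\[
1-\eps\le\sum_{i<t}\mu(U_i\setminus U_{i+1})\le2\sum_{i<t}\mu(N^+(a_i)\cap U_i)+d\eps.
\]
The sets $N^+(a_i)\cap U_i$ are disjoint, and the lemma follows.
\end{proof}

For $P\in\Delta(V)$, $v\in V$ and $C\subseteq V$, define
\[
e_P(v,C)=\Pr\bigl[u_1,\dots,u_d\in C\text{ and }\{u_1,\dots,u_d\}\vdash v\bigr].
\]
Here and below, $u_1,\dots,u_d$ are independent draws from $P$.

\begin{lemma}
\label{lem:escape}
There are $P\in\Delta(V)$ and $\nu\in\Delta(V^d)$ such that $\nu(C^d)\le\lambda$ for all $v$ and $C$ with $e_P(v,C)<\zeta$.
\end{lemma}
\begin{proof}
Let $I$ be the set of pairs $a=(v_a,C_a)$ with $v_a\in V$ and $C_a\subseteq V$, and let $J=V^d$. For $\mu\in\Delta(I)$, let $P_\mu$ be the law of $v_a$ when $a\sim\mu$. Put $F(D,a)=\one[D\in C_a^d]$ and $g_a(\mu)=\zeta-e_{P_\mu}(v_a,C_a)$. The function $g_a$ is everywhere positive when $C_a=\emptyset$. Let $\cR(\mu)$ be the set of minimizers of $F(\cdot,\mu)$ in $\Delta(J)$. Lemma~\ref{lem:fixed} applies and yields $\mu$ and $\nu$. Set $P=P_\mu$. By part (ii) of that lemma, it suffices to show $F(\nu,\mu)\le\lambda$.

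Draw an arc $a\to a'$ whenever $v_a\notin C_{a'}$. In any tuple $(a_0,\dots,a_d)$, some $v_{a_i}$ is dominated by $\{v_{a_j}:j\ne i\}$: take a repeated vertex if there is one, and the head otherwise. If the tuple is independent, these other vertices all lie in $C_{a_i}$. So by Lemma~\ref{lem:fixed}(i), the independent tuples have measure at most
\[
(d+1)\,\E_{a\sim\mu}\,e_P(v_a,C_a)\le(d+1)\zeta.
\]
Lemma~\ref{lem:greedy} now gives at most $d$ pairs whose out-neighborhoods have measure at least $1-\lambda$. Their vertices, padded to a tuple $D\in V^d$, satisfy $F(D,\mu)\le\lambda$. Since $\nu$ is a minimizer, $F(\nu,\mu)\le\lambda$.
\end{proof}

\subsection{Containers}

The next lemma is a simple dense instance of the hypergraph container method \cite{BMS15,ST15}. We prove the form that we need. Let $t=\lfloor d/\zeta\rfloor$.

\begin{lemma}
\label{lem:container}
For every $P\in\Delta(V)$ and $v\in V$, there is a map $C:2^V\to2^V$ with the following property. Every $K$ with $K\nvdash v$ has a subset $A$ such that $|A|\le t$, $K\subseteq C(A)$ and $e_P(v,C(A))<\zeta$.
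\end{lemma}
\begin{proof}
Define
\[
\Phi(A)=\sum_{j=0}^{d-1}\Pr\bigl[A\cup\{u_1,\dots,u_j\}\vdash v\bigr],
\qquad
C(A)=\{u:\Phi(A\cup\{u\})-\Phi(A)<\zeta\}.
\]
Start from $A=\emptyset$, and add an element of $K\setminus C(A)$ to $A$ for as long as there is one. Each step raises $\Phi\in[0,d]$ by at least $\zeta$. So after at most $t$ steps we have $K\subseteq C(A)$.

Since $A\subseteq K$, we have $A\nvdash v$. If $\{u_1,\dots,u_d\}\vdash v$, there is thus a first $j\in[d]$ with $A\cup\{u_1,\dots,u_j\}\vdash v$. Domination is monotone, so
\begin{align*}
e_P(v,C(A))&\le\sum_{j=1}^d\Pr\bigl[u_j\in C(A),\ A\cup\{u_1,\dots,u_{j-1}\}\nvdash v,\ A\cup\{u_1,\dots,u_j\}\vdash v\bigr]\\
&=\sum_{u\in C(A)}P(u)\bigl(\Phi(A\cup\{u\})-\Phi(A)\bigr)<\zeta.\qedhere
\end{align*}
\end{proof}

\subsection{Sampling a Dominating Set}

Take $P$ and $\nu$ from Lemma~\ref{lem:escape}. Draw $n\ge t$ tuples independently from $\nu$, and let $K$ be the set of their entries. Fix $v\in V$, with the map $C$ of Lemma~\ref{lem:container}. If $K\nvdash v$, then the entries in some set of at most $t$ of the $dn$ positions form a set $A$ with $K\subseteq C(A)$ and $e_P(v,C(A))<\zeta$.

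There are at most $(dn+1)^t$ such sets of positions. Fix one, and condition on the tuples that it touches. This determines $A$. At least $n-t$ tuples remain independent, and if $e_P(v,C(A))<\zeta$, each of them lies in $C(A)^d$ with probability at most $\lambda$. Summing over the positions and over $v$ gives
\[
\Pr[K\text{ is not dominating}]\le m\,(dn+1)^t\lambda^{n-t}.
\]
This is less than $1$ for some $n=\log m/\log(1/\lambda)+O_{d,\eps}(\log\log m)$. Since $|K|\le dn$,
\[
\limsup_{m\to\infty}\frac{\gamma_d(m)}{\log m}\le\frac{d}{\log(1/\lambda)}.
\]
As $\eps\to0$ we have $\lambda\to1/2$, and so $\gamma_d(m)\le(d+o(1))\log m$. \qed

\end{document}
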